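# How Many Tempering Runs Does Black-Box Estimation of a Marginal Likelihood Surface Require?

Claude

*Autonomous unpublished manuscript*

**Abstract**

George and Doss estimate the whole marginal likelihood surface of the Latent Dirichlet Allocation (LDA) model from one serial tempering run, preceded by a few tuning runs. We find the worst-case number of runs needed by any method that learns about the likelihood only by posterior sampling. The priors form a $p$-parameter exponential family, and $N$ measures the size of the problem in each coordinate. A run gives $n$ independent draws from the posterior under an arbitrary, adaptively chosen prior, where $n$ is at least a fixed power of $N$.

The answer is of order $1+(N/\log n)^{p/(p+2)}$. Under a variance bound that excludes phase transitions it is of order $1+(N/\log n)^{p/(2p+2)}$. Serial tempering with suitable tuning attains both rates. The lower bounds need a density condition that the LDA priors satisfy, and their worst case is over general likelihoods.

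We also prove a negative result for the LDA likelihood itself. Fix the hyperparameter region, the numbers of topics and terms, and the maximum document length, and suppose that the corpus identifies the document-level hyperparameter. With stationary runs and a fine grid, both of subexponential size, the George–Doss tuning iteration started from equal weights is confined to the edges of the region in at least every other run.

**Running Title:** The Number of Tempering Runs

**Key words and phrases:** Empirical Bayes inference, latent Dirichlet allocation, lower bounds, normalizing constants, serial tempering.

## 1 Introduction

Latent Dirichlet Allocation (Blei et al., 2003) explains $D$ documents over a vocabulary of $V$ terms by means of $K$ topics. With symmetric priors, its hyperparameter is $h=(\eta,\alpha)$ and a corpus arises as follows.

1. The topics $\beta_1,\dots,\beta_K$ are independent $\mathrm{Dir}_V(\eta,\dots,\eta)$ vectors.
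2. Independently, the topic proportions $\theta_1,\dots,\theta_D$ are independent $\mathrm{Dir}_K(\alpha,\dots,\alpha)$ vectors.
3. Each position in document $d$ receives a topic drawn from $\theta_d$, and then a word drawn from that topic.

Write $z$ for the topic assignments, $\psi=(\beta,\theta,z)$ for the parameter, $\nu_h$ for its prior density, and $\ell$ for the likelihood. Empirical Bayes analysis rests on the marginal likelihood $m(h)=\int\ell\nu_h$. Sensitivity analysis rests on the expectations $I(h)=\int g\pi_h$ under the posterior $\pi_h=\ell\nu_h/m(h)$.

George and Doss (2018) estimate $I$, and $m$ up to a constant factor, over a whole region $\mathcal H$ by serial tempering (Marinari and Parisi, 1992; Geyer and Thompson, 1995). Given a grid $h_1,\dots,h_J$ and weights $\zeta_1,\dots,\zeta_J$, they draw $n$ pairs $(L_i,\psi_i)$ from a chain with invariant density

$$p_\zeta(j,\psi)\propto \ell(\psi)\nu_{h_j}(\psi)/\zeta_j, \tag{1.1}$$

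and compute

$$\widehat M_\zeta(h)=\frac1n\sum_{i=1}^n\frac{\nu_h(\psi_i)}{J^{-1}\sum_j\nu_{h_j}(\psi_i)/\zeta_j}. \tag{1.2}$$

The likelihood enters only through the sampler, so the method applies well beyond LDA. However, the label $j$ has probability proportional to $m(h_j)/\zeta_j$. The chain therefore covers the grid only if the weights already approximate the unknown function. George and Doss tune the weights by the iteration

$$\zeta_j^{(t+1)}=\widehat M_{\zeta^{(t)}}(h_j), \tag{1.3}$$

and report that three or four steps were enough in their examples. We ask whether a few runs can remain enough as the problem grows, with this rule or with any other.

One body of earlier work gives asymptotic theory for estimates of the surface as the number of draws grows (Buta and Doss, 2011; Doss and Park, 2018; Papaspiliopoulos et al., 2026). Finite-sample results are available for importance sampling from a given proposal (Chatterjee and Diaconis, 2018) and for samples from several given distributions (Micaletto, 2026). These results do not concern the cost of finding a mixture that covers $\mathcal H$. Recursions for that purpose have long been used in physics (Berg, 1996), but we know of no lower bound that applies to all of them.

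The closest complexity results concern Gibbs partition functions with a scalar parameter (Štefankovič et al., 2009; Harris and Kolmogorov, 2024; Guo et al., 2026). There the user names the value of $h$ for each draw, and the draws are counted. In that model even a single round of queries can be efficient (Liu et al., 2024; Harris and Kolmogorov, 2025). A tempering run is different, because the user chooses $\zeta$ and the unknown function $m$ then allocates the draws.

Here we determine the number of runs up to constant factors. We assume exponential family priors, exact independent sampling, and runs of at least polynomial length. The lower bound also needs a density condition on the priors. It allows arbitrary reweighting and arbitrary use of past draws, and its worst case is over a class of likelihoods larger than that of LDA. We therefore complement it with a theorem on actual corpora, which shows that (1.3) can fail on a fixed region however fine the grid is and however well the chain mixes.

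Section 2 states the matching bounds and specializes them to the LDA priors. Section 3 treats the iteration (1.3). Section 4 discusses the scope of the results, and the proofs are in the Appendix.

## 2 The Number of Runs Needed to Estimate the Marginal Likelihood and Posterior Expectations

Section 2.1 defines the problem and Section 2.2 gives its solution. Section 2.3 returns to LDA.

### 2.1 Runs and Classes of Likelihoods

Suppose that the priors have densities

$$\nu_h(\psi)=\exp\{h\cdot T(\psi)-A(h)\}$$

with respect to a measure $\mu$. Let $\mathcal H\subset\mathbb R^p$ be a closed box with sides $u_1,\dots,u_p>0$, lying in the interior of the natural parameter space. A *likelihood* is a bounded measurable $\ell\ge0$ that is not zero $\mu$-almost everywhere. The function $\Lambda=\log m+A$ is convex. Its gradient and Hessian are the posterior mean $E_hT$ and the posterior covariance $\mathrm{Cov}_h(T)$.

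Let $\mathcal G$ be a second closed box, with sides $v_1,\dots,v_p>0$. We use the following conditions.

**C1** $E_hT\in\mathcal G$ for every $h\in\mathcal H$.

**C2** $\mathrm{Cov}_h(T)\preceq\mathrm{diag}(v_1/u_1,\dots,v_p/u_p)$ for every $h\in\mathcal H$.

**C3** Under the priors, $T$ has a Lebesgue density that is bounded away from zero on compact subsets of the interior of $\mathcal G$.

Let $\mathcal F_1$ be the class of likelihoods satisfying C1, and let $\mathcal F_2$ be the class satisfying both C1 and C2. Condition C1 sets the scale of the problem, which we measure by $N_i=u_iv_i$. Condition C2 rules out abrupt changes of the posterior mean, such as occur at a phase transition. Condition C3 is needed only for the lower bound.

In a *run*, the user chooses any probability measure $\rho$ on the parameter space and receives $n$ independent draws from the distribution proportional to $\ell\,d\rho$. If $\int\ell\,d\rho=0$, nothing is returned.

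A *tempering run* takes $\rho$ proportional to $\sum_j\nu_{h_j}/\zeta_j$, where $\zeta_j=\infty$ is allowed. This yields draws from (1.1), because the label can be generated from $\psi$ without knowing $\ell$.

A *procedure* knows the priors, $\mathcal H$ and $\mathcal G$. It may randomize, and it may choose each run in the light of all earlier draws. It has no other access to $\ell$. Treating the sampled measure as the unknown is in the spirit of Kong et al. (2003).

Write $\operatorname{osc}f=\sup f-\inf f$. We consider two problems.

* **Problem M.** Return $\widehat M$ with $\operatorname{osc}_{\mathcal H}(\log\widehat M-\log m)\le\epsilon$.
* **Problem I.** Given $g$ with values in $[0,1]$, return $\hat I$ with $\sup_{\mathcal H}|\hat I-I|\le\epsilon$.

### 2.2 Matching Lower and Upper Bounds

Let $R_1$ and $R_2$ be the positive solutions of

$$R_1=\prod_{i=1}^p\left(1+\sqrt{\frac{N_i}{R_1\log n}}\right),\qquad R_2=\prod_{i=1}^p\left(1+\frac1{R_2}\sqrt{\frac{N_i}{\log n}}\right). \tag{2.1}$$

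They are unique, since the right sides are decreasing in the unknown. If every $N_i$ equals $N$, then

$$R_1\asymp1+(N/\log n)^{p/(p+2)},\qquad R_2\asymp1+(N/\log n)^{p/(2p+2)}.$$

**Theorem 1** *For every $p$ there are constants $c,C>0$ with the following property. Let $k\in\{1,2\}$, $0<\epsilon\le1/4$, and $n\ge\{(2+\max_iN_i)/\epsilon\}^C$.*

1. *Assume C3. For every procedure that uses fewer than $\lfloor cR_k\rfloor$ runs, there is an $\ell\in\mathcal F_k$ for which it solves Problem M with probability less than $1/2$. There is an indicator function $g$ for which the same is true of Problem I.*
2. *There is a procedure that uses at most $CR_k$ tempering runs and, for each $\ell\in\mathcal F_k$ and each $g$, solves both problems with probability at least $1-n^{-1/2}$. On the same event, the label probabilities in its last run are all within a factor $e^\epsilon$ of uniform.*

**Remark 1** By (2.1), $R_1\ge(N_i/\log n)^{1/3}$ and $R_2\ge(N_i/\log n)^{1/4}$ for every $i$. Thus, under C3, a bounded number of runs suffices for either class only if $n$ is exponential in $\max_iN_i$.

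**Remark 2** Informally, the exponents arise as follows.

For $\mathcal F_1$, one can approximate the convex function $\Lambda$ to within $E$ using about $(N/E)^{p/2}$ tangent planes, at one run each. Each further run reduces the error everywhere by about $\log n$. Balancing $(N/E)^{p/2}$ against $E/\log n$ gives $R_1$.

For $\mathcal F_2$, one first learns $\Lambda$ at $R$ seed points. The known regions around all the seeds can then be widened together, by a fraction $(\log n/N)^{1/2}$ of the box per run. They cover the box after $R$ more runs if $R^{p+1}\asymp(N/\log n)^{p/2}$. This is the balance found in graph burning (Bonato et al., 2016).

### 2.3 Application to the LDA Priors

For LDA, $p=2$ and

$$T=\Big(\sum_{j,l}\log\beta_{jl},\ \sum_{d,j}\log\theta_{dj}\Big).$$

Let $K,V\ge2$ and $\mathcal H=[\eta_L,\eta_U]\times[\alpha_L,\alpha_U]\subset(0,\infty)^2$, and suppose that no document has more than $\bar n$ words. Let $\mathcal G$ have upper corner $(-KV\log V,\,-DK\log K)$ and sides

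$$v_1=KV\Big\{\frac1{\eta_L}+\log\Big(1+\frac{D\bar n}{V\eta_L}\Big)\Big\},\qquad v_2=DK\Big\{\frac1{\alpha_L}+\log\Big(1+\frac{\bar n}{K\alpha_L}\Big)\Big\}. \tag{2.2}$$

Section A.4 shows that C3 holds and that the likelihood of every such corpus belongs to $\mathcal F_1$. Fix $K$, $\bar n$, $\mathcal H$ and $\epsilon$, and let $n$ be a sufficiently large fixed power of $D$. Theorem 1 gives the following orders for the worst-case number of runs.

| | $\mathcal F_1$ | $\mathcal F_2$ |
|---|---|---|
| $V$ fixed | $(D/\log D)^{1/3}$ | $(D/\log D)^{1/4}$ |
| $V\asymp D$ | $(D/\log D)^{1/2}$ | $(D/\log D)^{1/3}$ |

In particular, the first column is an upper bound for every corpus, whether or not it was generated by the model. A method that does better must use more about LDA than its priors and C1.

## 3 Behavior of the Tuning Iteration on LDA Corpora

We now study (1.3) for the LDA likelihood, along a sequence of corpora with $D\to\infty$. The run length and the grid may depend on $D$. We assume the following.

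**B1** The numbers $K,V\ge2$, the bound $\bar n$ and the box $\mathcal H$ are fixed.

**B2** The grid is a product grid in $\mathcal H$ whose $\alpha$-values become dense in $[\alpha_L,\alpha_U]$, and $\log(nJ)=o(D)$.

**B3** The initial weights are $\zeta^{(0)}=(1,\dots,1)$. Given the earlier runs, each pair in run $t$ has density $p_{\zeta^{(t)}}$. The dependence within a run is arbitrary.

**B4** There is an $\alpha_0\in(\alpha_L,\alpha_U)$ such that, for all small $\delta>0$,

$$\limsup_{D\to\infty}\frac1D\log\frac{\max\{m(h):h\in\mathcal H,\ |\alpha-\alpha_0|\ge\delta\}}{\max_{\mathcal H}m}<0 .$$

Condition B3 covers both exact sampling and stationary Markov chains. Condition B4 says that the corpus identifies $\alpha$. It implies that the empirical Bayes estimate of $\alpha$ converges to $\alpha_0$.

**Proposition 1** *Assume B1 with $3\le K\le V$. Let the documents have a common length $\bar n\ge3$ and be generated by the LDA model with hyperparameter $(\eta_0,\alpha_0)$, where $\alpha_L<\alpha_0<\alpha_U$. Then B4 holds almost surely.*

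Call a run a *$\delta$-edge run* if every grid point it visits has its $\alpha$-value within $\delta$ of $\alpha_L$ or $\alpha_U$.

**Theorem 2** *Assume B1–B4. There is a $c>0$ such that, for every $\delta>0$, the following hold simultaneously for $t=0,\dots,n$ with probability tending to one.*

1. *At least one of runs $t$ and $t+1$ is a $\delta$-edge run.*
2. $\operatorname{osc}_{\mathcal H}(\log\widehat M_{\zeta^{(t)}}-\log m)\ge cD$.
3. *For at least one $s\in\{t,t+1\}$, every maximizer of $\widehat M_{\zeta^{(s)}}$ over $\mathcal H$ has $|\alpha-\alpha_0|\ge c$.*

**Remark 3** The cause is convexity. To leading order, (1.2) replaces $\Lambda$ by its tangents at the visited points. It therefore underestimates $m$ most severely far from those points, and the next run spends all its time there. Since (1.3) discards earlier draws, the error moves elsewhere but remains of order $D$.

**Remark 4** Theorem 2 is compatible with the limit theory of George and Doss, in which the corpus is fixed and $n\to\infty$. It also does not cover their scheme for shrinking the region as documents are added. They motivate that scheme by low acceptance rates between grid points. Theorem 2 exhibits a second obstacle on a fixed region, which survives perfect mixing.

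## 4 Discussion

Theorem 1 counts target distributions, not draws. A method that changes its weights at every step, or that runs a separate chain at each grid point, uses many runs in our sense and may still be efficient. The upper bounds assume exact draws and say nothing about mixing times.

The hard likelihoods in Theorem 1 are constructed, and we do not claim that they come from corpora. The lower bound also concerns the whole surface rather than its maximizer. With $\zeta=(1,\dots,1)$ and exact draws, the most frequent label of a single run nearly maximizes $m$ over the grid once $n$ is a large power of $J$. In the setting of Theorem 2 the untuned run does concentrate near $\alpha_0$, and it is the tuning that drives later runs away.

## Appendix

### A.1 A Normalization

In Sections A.2 and A.3, $\lambda=\log n$ and implicit constants depend only on $p$. By increasing $C$ we may take $n$ larger than any given constant, and also $n\ge\prod_i(1+\sqrt{N_i})\ge R_k$.

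Translate $h$ and $T$ so that both boxes have their lower corner at the origin. Then multiply $h_i$ by $\sqrt{v_i/u_i}$ and divide $T_i$ by the same number. Take the prior at the origin as the new $\mu$. The family keeps its exponential form, and now

$$\mathcal H=\mathcal G=\prod_i[0,s_i],\qquad s_i=\sqrt{N_i}.$$

Condition C1 becomes $0\le\partial_i\Lambda\le s_i$, and C2 becomes $\nabla^2\Lambda\preceq I_p$. Order the coordinates so that $s_1$ is largest, and let $\mathbf e$ be the first unit vector.

### A.2 Proof of Part 1 of Theorem 1

Both lower bounds rest on a lemma about $r$ hidden levels. It shows that a run exposes at most two of them on average, whatever prior is used.

**Lemma 1** *Let $100\le r\le n$. Let $\ell_0$ and $d_{ja}$, for $1\le j\le r$ and $1\le a\le r+1$, be bounded nonnegative functions with*

$$d_{j,a+1}\le n^{-3}d_{ja}\quad(a\le r),\qquad d_{j,r+1}=0. \tag{A.1}$$

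*For $x\in\{1,\dots,r+1\}^r$ put $\ell_x=\ell_0+\sum_jd_{j,x_j}$. For every procedure that makes at most $r/20$ runs with likelihood $\ell_x$ and then guesses $x$, there is an $x$ for which the guess is correct with probability less than $1/2$.*

**Proof** Let $(\xi_{ja})$ be an $r\times r$ array of independent Bernoulli$(1/r)$ variables. Let $x_j$ be the position of the first 1 in row $j$, or $r+1$ if there is none.

We define a surrogate experiment in which the entries are opened gradually. A row is *found* once a 1 in it has been opened. When the procedure submits $\rho$, put $W_{ja}=\int d_{ja}\,d\rho$ and do the following.

(i) Open the unopened entries of the unfound rows in decreasing order of $W_{ja}$, breaking ties by increasing $a$ and then by $j$. Stop at the first 1, and call its weight $W^*$. If there is no 1, all these entries are opened.

(ii) In each row that is still unfound, open the first unopened entry, if there is one.

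(iii) Answer the run using the likelihood $\ell'=\ell_0+\sum_{j\text{ found}}d_{j,x_j}$.

By (A.1), each row is opened from left to right. Hence $\ell'$ is determined by the opened entries.

We first compare the two experiments. If step (i) meets no 1, then $\ell'=\ell_x$. Otherwise, consider a row $j$ that remains unfound and has $x_j\le r$. Step (ii) opened an entry $(j,a)$ with $W_{ja}\le W^*$ and $a<x_j$. Thus $W_{j,x_j}\le n^{-3}W^*$, and

$$0\le\int(\ell_x-\ell')\,d\rho\le rn^{-3}W^*\le rn^{-3}\int\ell'\,d\rho .$$

So either both runs return nothing, or the laws of a single draw differ by at most $rn^{-3}$ in total variation. There are at most $nr/20$ draws in all. The experiments can therefore be coupled to agree except with probability $r^2/(20n^2)\le0.05$.

In the surrogate experiment, everything observed depends only on opened entries and on independent randomness. The unopened entries thus remain independent Bernoulli$(1/r)$ variables. Step (i) finds at most one row, and step (ii) finds at most one in expectation. The final number $Q$ of found rows has $EQ\le r/10$, so $P(Q\ge r/2)\le0.2$.

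The number $Y$ of rows with $x_j\le r$ is binomial with success probability at least $0.63$. Chebyshev's inequality gives $P(Y\le r/2)\le15/r\le0.15$.

If $Q<Y$, a correct guess $\hat x$ must have $\hat x_j\le r$ in some unfound row. For the first such row, the entry $(j,\hat x_j)$ equals 1 with conditional probability at most $1/r\le0.01$. The success probability in the true experiment, averaged over $x$, is therefore at most $0.05+0.2+0.15+0.01<1/2$. $\square$

Before normalizing, replace $\mathcal G$ by the concentric box with half the side lengths. This shrinks both classes, and it reduces $R_k$ by a factor of at most $2^{p/2}$. By C3, the density $f$ of $T$ under $\mu$ is now bounded below on $\mathcal G$.

Put $r=\lfloor3^{-p}R_k/50\rfloor$. For small enough $c$, the assertion is vacuous when $r<100$, and $cR_k\le r/20$ otherwise. So assume $r\ge100$.

It suffices to construct a family $\{\ell_x\}\subset\mathcal F_k$ as in Lemma 1, and an indicator $g$, such that

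$$\operatorname{osc}_{\mathcal H}(\Lambda_x-\Lambda_{x'})>\tfrac12\quad\text{and}\quad\sup_{\mathcal H}|I_x-I_{x'}|>\tfrac12\qquad\text{whenever }x\ne x'. \tag{A.2}$$

A solution of either problem then determines $x$. In checking (A.2) we fix $j$ with $x_j\neq x'_j$ and assume, by symmetry, that $x_j=a<x'_j$. We also use $\lfloor y\rfloor\ge(1+y)/3$ for $y\ge1$.

**The class $\mathcal F_1$.** Let $\delta^2=3\lambda(r+1)$. Then $4\delta\le\sqrt{\lambda R_1}\le s_1$, where the second inequality follows from (2.1) and $R_1>2^p$. The number of points $t\in4\delta\mathbb Z^p$ with both $t$ and $t+\delta\mathbf e$ in $\mathcal G$ is at least

$$\Big\lfloor\frac{s_1}{4\delta}\Big\rfloor\prod_{i>1}\Big(1+\Big\lfloor\frac{s_i}{4\delta}\Big\rfloor\Big)\ge3^{-p}R_1\ge r .$$

Choose $r$ of them, $c_1,\dots,c_r$.

Fix $0<\omega<\delta/2$ with $\omega|h|\le1$ on $\mathcal H$. For $t\in\mathcal G$, let $\chi_t$ be the indicator of $\{T\in\mathcal G,\ |T-t|\le\omega\}$ divided by the $\mu$-measure of that set. Then $\int\chi_te^{h\cdot T}d\mu$ is within a factor $e$ of $e^{h\cdot t}$. Define

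$$\ell_0=\sum_je^{-|c_j|^2/2}\chi_{c_j},\qquad d_{ja}=n^{-3a}e^{-|c_j|^2/2-\delta\,c_j\cdot\mathbf e}\,\chi_{c_j+\delta\mathbf e}\quad(a\le r),$$

and $d_{j,r+1}=0$. Condition (A.1) is clear. Condition C1 holds because $\ell_x$ vanishes unless $T\in\mathcal G$.

Take $h=c_j+y\mathbf e$ with $0\le y\le\delta$, and divide $\int\ell_xe^{h\cdot T}d\mu$ by $e^{(|h|^2-y^2)/2}$. Up to factors between $1/e$ and $e$, the terms contribute as follows.

* The term at $c_j$ contributes 1.
* The term at $c_j+\delta\mathbf e$ contributes $n^{-3x_j}e^{\delta y}$, or 0 if $x_j=r+1$.
* For $i\ne j$, put $\tau=|h-c_i|\ge3\delta$. Each of the two terms with index $i$ contributes at most $\exp(\delta^2/2-\tau^2/2+\delta\tau)\le e^{-\delta^2}\le n^{-3}$.

Taking $y=0$ shows that $\Lambda_x-\Lambda_{x'}=O(1)$ at $c_j$. Now take $y=3\lambda(a+1/2)/\delta\le\delta$. The second contribution is $n^{3/2}$ under $x$ and at most $n^{-3/2}$ under $x'$. At this point $\Lambda_x-\Lambda_{x'}=3\lambda/2+O(1)$.

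Let $g$ indicate the union of the supports of the $\chi_{c_i+\delta\mathbf e}$. At the same point, $I_x-I_{x'}=1-O(n^{-3/2})$. This proves (A.2).

**The class $\mathcal F_2$.** Here the levels are hidden as the depths of flat-bottomed conical wells. Let $\delta^2=6\lambda$, so that $4(r+3)\delta\le R_2\sqrt\lambda$. Call coordinate $i$ *long* if $s_i\ge R_2\sqrt\lambda$. The first coordinate is long because $R_2>2^p$. Write $|\cdot|_*$ for the Euclidean norm of the long coordinates.

The box $\prod_{i\text{ long}}[0,s_i/2]$ contains at least

$$\prod_{i\text{ long}}\Big\lfloor\frac{s_i}{R_2\sqrt\lambda}\Big\rfloor\ge3^{-p}R_2\ge r$$

nonoverlapping cubes of side $2(r+3)\delta$. Let $c_1,\dots,c_r$ be centers of such cubes, with the other coordinates set to zero. Put

$$y_j(t)=(r+3)\delta-|t-c_j|_* .$$

The sets $\{y_j>0\}$ are disjoint and do not contain the origin.

Let $\phi(y)$ equal $0$ for $y\le0$, $y^2/2$ for $0\le y\le\delta$, and $\delta y-\delta^2/2$ for $y\ge\delta$. Define

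$$F_{ja}=\phi(y_j-a\delta)-\phi(y_j),\qquad F_x=\sum_jF_{j,x_j},\qquad \ell_x=\frac{1_{\mathcal G}(T)\,e^{-|T|^2+F_x(T)}}{f(T)} .$$

This has the form in Lemma 1, with $\ell_0=\ell_{(r+1,\dots,r+1)}$ and

$$d_{ja}=1_{\mathcal G}(T)\,e^{-|T|^2}\big(e^{F_{ja}(T)}-e^{F_{j,r+1}(T)}\big)/f(T)\ge0 .$$

Where $d_{j,a+1}>0$ we have $y_j>(a+1)\delta$. Convexity of $\phi$ then gives $F_{ja}-F_{j,a+1}\ge\phi(\delta)=3\lambda$, and (A.1) follows.

The function $F_{ja}$ is continuously differentiable. It equals $-a\delta^2$ on $\{y_j\ge(a+1)\delta\}$, and in particular wherever $|t-c_j|_*\le\delta$. In absolute value, its radial first derivative is at most $\delta$ and its radial second derivative is at most 1. So the radial and tangential eigenvalues of its Hessian lie in $[-1,1]$ almost everywhere, and $\nabla F_x$ is 1-Lipschitz.

The posterior density of $T$ is proportional to $e^{\Phi(t)}1_{\mathcal G}(t)$, where $\Phi(t)=h\cdot t-|t|^2+F_x(t)$. Thus C1 holds. This density is the product of $e^{-|t|^2/2}$ and a log-concave function, and every such density has covariance at most $I_p$ (Brascamp and Lieb, 1976, Theorem 5.1). Thus C2 holds.

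If $t^*\in\mathcal G$ satisfies $h=2t^*-\nabla F_x(t^*)$, then

$$-\tfrac32|t-t^*|^2\le\Phi(t)-\Phi(t^*)\le-\tfrac12|t-t^*|^2 .$$

For fixed $b>0$, the integral $\int_{\mathcal G}e^{-b|t-t^*|^2}dt$ is of order $Z=\prod_i\min(1,s_i)$, uniformly in $t^*\in\mathcal G$. Using $b=3/2$, $1/2$ and $1/4$, we obtain

$$\Lambda_x(h)=\Phi(t^*)+\log Z+O(1),\qquad \pi_h(|T-t^*|\ge\delta/4)=O(e^{-\delta^2/64}). \tag{A.3}$$

For $h=0$ we have $t^*=0$ and $\Phi(t^*)=0$. For $h=2c_j$ we have $t^*=c_j$ and $\Phi(t^*)=|c_j|^2-x_j\delta^2$. Hence $\operatorname{osc}(\Lambda_x-\Lambda_{x'})\ge6\lambda-O(1)$.

Finally, let $g$ indicate that some $y_i(T)$ is at distance less than $\delta/4$ from a positive multiple of $\delta$. Put $t^\circ=c_j+(r+2-a)\delta\mathbf e$ and $h=2t^\circ\in\mathcal H$.

* Under $x$, the gradient of $F_x$ vanishes at $t^\circ$. So $t^*=t^\circ$ and $y_j(t^*)=(a+1)\delta$.
* Under $x'$, the gradient of $F_{x'}$ at $t^\circ+\delta\mathbf e/2$ is $\delta\mathbf e$. So $t^*=t^\circ+\delta\mathbf e/2$ and $y_j(t^*)=(a+1/2)\delta$.

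By (A.3), $I_x(h)-I_{x'}(h)=1-O(n^{-3/32})$. This proves (A.2). $\square$

### A.3 Proof of Part 2 of Theorem 1

**The grid.** Divide $[0,s_i]$ into $\lceil8p(1+N_i)/\epsilon^2\rceil$ equal intervals, and use the resulting product grid. Its spacings are at most 1. If $h^\circ$ is a grid point nearest to $h$, C1 gives

$$|\Lambda(h)-\Lambda(h^\circ)|\le\epsilon^2/8,\qquad \mathrm{KL}(\pi_h\|\pi_{h^\circ})\le(h-h^\circ)\cdot\{\nabla\Lambda(h)-\nabla\Lambda(h^\circ)\}\le\epsilon^2/8. \tag{A.4}$$

For large $C$, we have $R_k\le J\le n^{1/100}$ and $1/\epsilon\le n^{1/100}$. Multiplying $\ell$ by a constant changes nothing, so assume $\Lambda(0)=0$.

**Good runs.** We identify labels with grid points. A function $b$ on a subset $S$ of the grid defines a tempering run, with $\zeta=e^{b-A}$ on $S$ and $\zeta=\infty$ elsewhere. Its label probabilities are $w(h)\propto e^{\Lambda(h)-b(h)}$. We call $\Lambda-b$ the *residual*. The run is *good* if the following hold.

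(a) The residual at the first label drawn is within $\lambda$ of the largest residual on $S$.

(b) The first pair $(h,\psi)$ satisfies $\Lambda(h')\ge\Lambda(h)+(h'-h)\cdot T(\psi)-\lambda$ at every grid point $h'$.

(c) The label frequencies $\hat w$ satisfy $|\hat w-w|\le n^{-1/3}$ on $S$.

(d) For each label $h$ drawn at least $n^{9/10}$ times, the average of $g$ over its draws is within $\epsilon/2$ of $I(h)$. If $k=2$, the average $\bar T(h)$ of $T$ over those draws is also within 1 of $\nabla\Lambda(h)$.

A label violating (a) has probability at most $1/n$, so (a) fails with probability at most $J/n$. The same bound holds for (b), by Markov's inequality applied to $\pi_{h'}/\pi_h$. By Hoeffding's inequality, (c) fails with probability at most $2J\exp(-2n^{1/3})$. By Chebyshev's inequality conditionally on the labels, (d) fails with probability at most $J(p+\epsilon^{-2})n^{-9/10}$.

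So each run is good with conditional probability at least $1-n^{-4/5}$. We show that the procedures below end after $O(R_k)$ runs when all runs are good, and we halt them at that budget in any case. The total failure probability is then at most $n^{-1/2}$. From now on all runs are assumed good.

If the residual has oscillation at most 1 on $S$, then $w\ge1/(eJ)$. By (c), property (d) then applies to every label in $S$.

**Flattening.** The next lemma analyzes a truncated form of the classical histogram update (see Berg, 1996).

**Lemma 2** *Suppose that $\operatorname{osc}_S(\Lambda-b)\le E$ for a known $E>0$. Then $\lceil5E/\lambda\rceil$ good runs produce a $b'$ with $\operatorname{osc}_S(\Lambda-b')\le\epsilon/2$.*

**Proof** Make a run, and add $\log\max(\hat w,n^{-1/4})$ to $b$. By (c), replacing $\hat w$ with $w$ changes this increment by at most $2n^{-1/12}$. Up to that error and an additive constant, the new residual is $\min(0,\log w+\lambda/4)$. Since $\log w\ge-E-\log J$, the new oscillation is at most

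$$(E+\log J-\lambda/4)_++4n^{-1/12}\le\max(E-\lambda/5,\ \epsilon/2).$$

Repeating the step proves the lemma. $\square$

It now suffices to reach oscillation at most $\epsilon/2$ on the whole grid in $O(R_k)$ runs. By (A.4), the estimate $\log\widehat M(h)=b(h^\circ)-A(h)$ then solves Problem M. One more run has label probabilities within a factor $e^\epsilon$ of uniform. Its average of $g$ at the label $h^\circ$ solves Problem I, by (d), (A.4) and Pinsker's inequality.

**The class $\mathcal F_1$.** We approximate $\Lambda$ from below by planes. To count the planes we add position to slope, a device that goes back to Minty (1962) and, in convex approximation, to Dudley (1974) and Bronshtein and Ivanov (1975).

Maintain $b\le\Lambda\le b+E$ on the grid, starting from $b=0$ and $E=\sum_iN_i$. The function $b$ will only increase, so $b(0)=0$ throughout. While $E>16\lambda R_1$, make a run on the whole grid with $b(0)$ temporarily replaced by $-3E/4$. The origin then has residual $3E/4$. Let $(h,\psi)$ be the first draw.

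If $h=0$, then (a) gives $\Lambda-b\le3E/4+\lambda\le7E/8$. Replace $E$ by $7E/8$. This ends a *stage*.

If $h\ne0$, then (a) gives

$$\Lambda(h)\ge b(h)+3E/4-\lambda. \tag{A.5}$$

Let $y$ be the point of $\mathcal G$ nearest to $T=T(\psi)$. We claim that

$$\Lambda(h')\ge\Lambda(h)+y\cdot(h'-h)-\lambda\quad\text{at every grid point }h'. \tag{A.6}$$

Form a grid point $h''$ from $h'$ by resetting to $h_i$ each coordinate with $(h'_i-h_i)(y_i-T_i)>0$. Then $T\cdot(h''-h)\ge y\cdot(h''-h)$. In each reset coordinate, either $y_i=0$ and $h'_i>h_i$, or $y_i=s_i$ and $h'_i<h_i$. Hence C1 gives $\Lambda(h')-\Lambda(h'')\ge y\cdot(h'-h'')$. Applying (b) at $h''$ proves (A.6).

By (A.5) and (A.6), the affine function

$$P(h')=b(h)+3E/4-2\lambda+y\cdot(h'-h)$$

lies below $\Lambda$ on the grid. Replace $b$ by $\max(b,P)$ and continue.

Suppose that a later run of the same stage yields $(h',y')$ with $h'\ne0$. Using (A.5) for that run, and $b(h)\ge\Lambda(h)-E$, we get

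$$\Lambda(h')\ge P(h')+3E/4-\lambda\ge\Lambda(h)+y\cdot(h'-h)+E/2-3\lambda .$$

Also (A.6) for that run gives $\Lambda(h)\ge\Lambda(h')+y'\cdot(h-h')-\lambda$. Adding the two,

$$(y'-y)\cdot(h'-h)\ge E/2-4\lambda\ge E/4 .$$

Therefore $|(h'+y')-(h+y)|^2\ge4(y'-y)\cdot(h'-h)\ge E$. The points $h+y$ lie in $\prod_i[0,2s_i]$, and a half-open cube of side $\sqrt{E/p}$ contains at most one of them. So the stage has at most $1+\prod_i(1+2s_i\sqrt{p/E})$ runs.

Number the stages $j=0,1,\dots$ backward from the last. Stage $j$ has $E\ge(8/7)^j\lambda R_1$. Expanding the product and using (2.1), it has at most $2+O((7/8)^{j/2}R_1)$ runs. There are $O(1+\log R_1)$ stages, because $N_i\le\lambda R_1^3$.

Thus $O(R_1)$ runs bring $E$ down to at most $16\lambda R_1$. Lemma 2 finishes with $O(R_1)$ more.

**The class $\mathcal F_2$.** In each coordinate choose a maximal set of grid values that contains 0 and whose points are more than $R_2\sqrt\lambda$ apart. Let $S_0$ be the product of these sets, and call its points *seeds*. By (2.1), $|S_0|\le R_2$. Every grid point is within $R_2\sqrt\lambda$ of some seed in each coordinate.

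We first learn $\Lambda$ at the seeds by comparing them with the origin. Related comparisons are used to recover logits from biased argmax queries (Carlini et al., 2024). Here all seeds are handled together, which avoids a logarithmic factor.

Put $r=\lceil R_2\rceil\ge2$, and suppose that $b\le\Lambda\le b+E$ on $S_0$. A *pass* starts with level $y=E$ and with all nonzero seeds active. It maintains the property that each active seed has residual at most $y+\lambda$. While $y>0$, make a run on the active seeds and the origin, temporarily giving the origin residual $y-E/r$.

* If the first label is the origin, decrease $y$ by $E/r$. The property is preserved, by (a).
* Otherwise the first label $h$ has residual in $[y-E/r-\lambda,\ y+\lambda]$. Add $y-E/r-\lambda$ to $b(h)$ and make $h$ inactive.

A pass takes at most $2r$ runs and ends with $b\le\Lambda\le b+E/r+2\lambda$ on $S_0$. Start from $b=0$ and $E=\sum_iN_i\le p\lambda R_2^4$. Four passes give $E\le(p+4)\lambda$. Lemma 2 then gives oscillation at most $\epsilon/2$ on $S_0$ in $O(1)$ runs.

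Now suppose that the oscillation is at most $\epsilon/2$ on $S_t$. One run on $S_t$ supplies $\bar T(h)$ for all $h\in S_t$. Let $S_{t+1}$ consist of the grid points $h'$ within $\sqrt\lambda$ of some $h\in S_t$. For each new $h'$ choose such an $h$, and set

$$b(h')=b(h)+\bar T(h)\cdot(h'-h).$$

By (d) and C2, the residual at $h'$ minus the residual at $h$ lies in $[-\sqrt\lambda,\ \sqrt\lambda+\lambda/2]$. The oscillation on $S_{t+1}$ is therefore at most $1+2\sqrt\lambda+\lambda/2\le\lambda$. By Lemma 2, five runs reduce it to $\epsilon/2$.

Each such step extends the set by at least $\sqrt\lambda-1\ge\sqrt\lambda/2$ along grid lines, or up to the boundary. So $p\lceil2R_2\rceil$ steps, of six runs each, cover the grid. $\square$

### A.4 Verification of Conditions C1 and C3 for LDA

The inequality of arithmetic and geometric means gives $T_1\le-KV\log V$ and $T_2\le-DK\log K$.

Given $z$ and the words, the $\beta_j$ and $\theta_d$ are independent Dirichlet vectors, whose parameters are the prior parameters plus counts. The digamma function is increasing and lies between $\log x-1/x$ and $\log x$. Hence

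$$E_h\log(V\beta_{jl})\ge-\frac1\eta-\log\Big(1+\frac{D\bar n}{V\eta}\Big),\qquad E_h\log(K\theta_{dj})\ge-\frac1\alpha-\log\Big(1+\frac{\bar n}{K\alpha}\Big).$$

Summing proves C1 with the sides (2.2).

Under the prior, $T_1$ and $T_2$ are independent. Each is a smooth function on a product of open simplices, which carries a positive continuous density. Its only critical point is its maximizer, and it takes every value below its maximum. Using it as a local coordinate shows that it has a density that is locally bounded below on that range. This proves C3.

### A.5 Proof of Theorem 2

In this section, constants depend only on the quantities in B1 and on $\alpha_0$. All $o(1)$ terms are uniform over runs, draws and $h\in\mathcal H$. Put $u=\alpha_U-\alpha_L$ and $\gamma=4\log(nJD)=o(D)$.

**Bounds on $\Lambda$.** By Section A.4, $|\partial_\eta\Lambda|=O(\log D)$ and $|\partial_\alpha\Lambda|=O(D)$. This remains true if $\eta_L$ and $\alpha_L$ are halved. Also

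$$A(h)=K\log\frac{\Gamma(\eta)^V}{\Gamma(V\eta)}+D\log\frac{\Gamma(\alpha)^K}{\Gamma(K\alpha)} .$$

It follows that $D^{-1}\log m(\eta,\alpha)=f(\alpha)+o(1)$, where $f(\alpha)=D^{-1}\log m(\eta_L,\alpha)$ has uniformly bounded derivative.

Given $z$, the $\theta_d$ are independent Dirichlet vectors with parameters in a fixed compact subset of $(0,\infty)^K$. Each $\sum_j\log\theta_{dj}$ therefore has conditional variance at least some $\kappa>0$. Hence

$$\partial_\alpha^2\Lambda=\mathrm{Var}_h(T_2)\ge\kappa D. \tag{A.7}$$

**A good event.** Let $w_j$ be the label probabilities of a run. Except with probability $(2J+2)e^{-\gamma}$, a pair $(L,\psi)$ from that run satisfies

$$w_L\ge e^{-\gamma},\qquad\max_j\pi_{h_j}(\psi)\le e^\gamma\pi_{h_L}(\psi),\qquad|T_1|=O(\gamma),\qquad|T_2|=O(D). \tag{A.8}$$

The first two bounds follow from a union bound and Markov's inequality. The last two follow from $T_1,T_2\le0$ and Markov's inequality for $e^{-\eta_LT_1/2}$ and $e^{-\alpha_LT_2/2}$, whose means are $e^{O(\log D)}$ and $e^{O(D)}$. With probability tending to one, (A.8) holds for all draws of runs $0,\dots,n+1$. We work on this event.

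**The error of one run.** Let $a_i$ be the $\alpha$-value of the $i$th label, and let $S=\{a_1,\dots,a_n\}$. Define

$$e_i(\alpha)=D^{-1}\{\Lambda(\eta_L,\alpha)-\Lambda(\eta_L,a_i)-(\alpha-a_i)T_2(\psi_i)\},\qquad e=\min_ie_i .$$

By (A.8), $D^{-1}\log\{\pi_{h_{L_i}}(\psi_i)/\pi_h(\psi_i)\}=e_i(\alpha)+o(1)$. From (1.2),

$$\frac{\widehat M_\zeta(h)}{m(h)}\propto\sum_i\frac{\pi_h(\psi_i)}{\sum_jw_j\pi_{h_j}(\psi_i)} .$$

Each denominator is within a factor $e^\gamma$ of $\pi_{h_{L_i}}(\psi_i)$. Therefore

$$D^{-1}\log\{\widehat M_\zeta(h)/m(h)\}=\text{constant}-e(\alpha)+o(1). \tag{A.9}$$

Each $e_i$ vanishes at $a_i$, is Lipschitz with a fixed constant $B$, and has $e_i''\ge\kappa$ by (A.7). By (A.8), $e_i\ge-o(1)$ on the grid, and hence everywhere by B2. Strong convexity gives

$$-o(1)\le e_i\big((\alpha+a_i)/2\big)\le e_i(\alpha)/2-\kappa(\alpha-a_i)^2/8 .$$

Consequently,

$$\tfrac\kappa4\operatorname{dist}(\alpha,S)^2-o(1)\le e(\alpha)\le B\operatorname{dist}(\alpha,S). \tag{A.10}$$

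**Proof of Parts 1 and 2** Put $c_0=\kappa u^2/200$. It suffices to treat $\delta<\min(u/4,c_0/B)$. Call a run *narrow* if $S$ lies in an interval of length $\delta$. In run 0 we have $w_j\propto m(h_j)$. By (A.8), its labels satisfy $f(a_i)\ge\max f-o(1)$, so B4 implies that run 0 is narrow for large $D$.

Consider any run that is narrow or is a $\delta$-edge run. Some $\alpha$ is at distance at least $u/4$ from $S$, so (A.10) gives $\max e\ge3c_0$ for large $D$. Since $\min e\le0$, (A.9) proves Part 2 for this run.

By (1.3), the next label probabilities are proportional to $m(h_j)/\widehat M_\zeta(h_j)$. By (A.8), (A.9) and B2, all $\alpha$-values in the next run lie in a set

$$Q=\{\alpha:e(\alpha)\ge\max e-o(1)\}.$$

On $Q$ we have $e\ge2c_0$. By (A.10), every point of $Q$ is more than $\delta$ from $S$. If $\alpha\in Q$ lies between $a_i$ and $\alpha'$, then convexity and $e_i(a_i)=0$ give

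$$e_i(\alpha')\ge e_i(\alpha)+c_0|\alpha'-\alpha|/u. \tag{A.11}$$

Suppose that the current run is narrow, and let $\alpha\in Q$. All of $S$ lies on one side of $\alpha$. Let $\alpha'$ be the endpoint of $[\alpha_L,\alpha_U]$ on the other side. By (A.11), $e(\alpha')\ge e(\alpha)+c_0|\alpha'-\alpha|/u$, which forces $|\alpha'-\alpha|=o(1)$. So the next run is a $\delta$-edge run.

Suppose instead that the current run is a $\delta$-edge run that is not narrow. Then $S$ has a part near each endpoint, and $Q$ lies between the two parts. Let $\alpha<\alpha'$ belong to $Q$. Apply (A.11) from $\alpha$ for the left part, and from $\alpha'$ for the right part. This gives

$$e\big((\alpha+\alpha')/2\big)\ge\max e-o(1)+c_0(\alpha'-\alpha)/(2u).$$

Hence $\alpha'-\alpha=o(1)$, and the next run is narrow.

By induction, every run is narrow or is a $\delta$-edge run, and each narrow run is followed by a $\delta$-edge run. This proves Parts 1 and 2. $\square$

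**Proof of Part 3** Take $\delta$ also smaller than half the distance from $\alpha_0$ to the endpoints, and consider a $\delta$-edge run. Put $q_i=f-e_i$ and $q=\max_iq_i$. By (A.9),

$$D^{-1}\log\widehat M_\zeta(h)=\text{constant}+q(\alpha)+o(1).$$

Each $q_i$ is an affine function with bounded slope, minus $A(\eta_L,\cdot)/D$. Its first two derivatives are therefore uniformly bounded.

Let $\hat\alpha$ maximize $f$. By B4, $\hat\alpha\to\alpha_0$, so $f'(\hat\alpha)=0$ for large $D$. By (A.10), there is a $c_1>0$ with $e_i(\hat\alpha)\ge c_1$ for all $i$. Convexity gives $|q_i'(\hat\alpha)|=|e_i'(\hat\alpha)|\ge c_1/u$.

A step of small fixed length from $\hat\alpha$, in the ascending direction, thus raises $q_i$ by at least a fixed $c_2>0$. Hence $\max q\ge q(\hat\alpha)+c_2$. Since $q$ is uniformly Lipschitz, every maximizer of $\widehat M_\zeta$ has its $\alpha$-value bounded away from $\hat\alpha$, and so from $\alpha_0$. Part 1 completes the proof. $\square$

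### A.6 Proof of Proposition 1

Let $P_{\alpha,\beta}$ be the law of one document given the topics $\beta$. Condition on the true topics $\beta^0$. Almost surely they have positive entries and are linearly independent. The documents are then independent with law $P_0=P_{\alpha_0,\beta^0}$.

We first show that $P_{\alpha,\beta}=P_0$ implies $\alpha=\alpha_0$. We use third moments, as in Anandkumar et al. (2012), through the skewness of Mardia (1970).

The law of three words determines the first three moments of $X=\sum_j\theta_j\beta_j$. If $P_{\alpha,\beta}=P_0$, then $\mathrm{Cov}(X)$ has rank $K-1$, so the map $\theta\mapsto X$ is injective on the simplex. The Euclidean norm of the standardized third moment tensor is therefore the same for $X$ as for $\theta$.

The second and third central moments of $\theta$ are those of a uniformly chosen vertex of the simplex, multiplied by $1/(K\alpha+1)$ and $2/\{(K\alpha+1)(K\alpha+2)\}$ respectively. So the norm equals

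$$b_K\sqrt{K\alpha+1}\,/\,(K\alpha+2),$$

where $b_K>0$ for $K\ge3$. This is strictly decreasing in $\alpha$, which gives $\alpha=\alpha_0$.

By compactness, $\|P_{\alpha,\beta}-P_0\|_1\ge d_\delta>0$ for all $\beta$ and all $\alpha\in[\alpha_L,\alpha_U]$ with $|\alpha-\alpha_0|\ge\delta$. The empirical law of the documents converges to $P_0$ almost surely. Bounding $m$ by the likelihood maximized over $\beta$, and using Pinsker's inequality, we get

$$\limsup_{D\to\infty}\ \max_{h\in\mathcal H:\,|\alpha-\alpha_0|\ge\delta}D^{-1}\log m(h)\le\sum P_0\log P_0-d_\delta^2/2 .$$

Integrating over arbitrarily small neighborhoods of $\beta^0$ gives $\liminf D^{-1}\log m(\eta_L,\alpha_0)\ge\sum P_0\log P_0$. Together these prove B4. $\square$
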